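# Counterpossibles in Logical Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A logical inductor learns to disbelieve an efficiently enumerable sequence of false claims before they are refuted. We ask what it believes *conditional* on those claims. Garrabrant et al. left the quality of such counterpossible beliefs open.

Suppose that each antecedent is refuted within a bounded number of rounds of deduction, and that the question asked is a bitstring which deduction has so far left unconstrained. We show that, for every computable logical inductor, the lower limit of the conditional probability of a string is within constant factors of its universal semimeasure *relative to the halting problem*. The upper limit exceeds one positive constant for all strings. Thus neither convergence nor provability induction survives this kind of conditioning. For one antecedent sequence refuted after a day, we construct inductors that follow any prescribed computable, plausible conditional beliefs to within any positive error.

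We also give a necessary and sufficient condition for provability induction to survive conditioning on an observed action. Finally, we determine the rate of unconditional provability induction for theorems that stay jointly unsettled for a round and are settled within boundedly many. Over the original paper's deductive process, every inductor's day-$n$ doubt about a certain finite consistency statement is at least of order $(\log^* n)^{-1-\delta}$, for each $\delta>0$.

## 1 Introduction

Consider an agent that has left a certain lever alone every day for years. It has learned to predict that it will do so again today, although it has not yet proved this. It has also learned to trust the output of a slow computation. We now ask: "If you pulled the lever today, would that output still be correct?"

The antecedent is a false statement about a deterministic program, so the question is a *counterpossible*. Agents face such questions whenever they compare their actions (Soares and Fallenstein 2015). An agent built on a logical inductor has a natural way to answer: divide the price of the conjunction by the price of the antecedent. Garrabrant et al. (2016a, Section 7) leave open whether logical induction handles counterpossibles well.

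One might expect their criterion to say nothing about this ratio, since a bet conditional on a falsehood is always called off. However, the criterion limits a trader's gains in every world that is plausible *at the time*, including worlds about to be refuted. We show that this constrains the ratio tightly. Under hypotheses stated below:

- **Counterpossible beliefs have a universal form.** For questions that deduction has left open, their lower limit is the universal semimeasure with a halting oracle, up to constant factors (Theorem 3.1).
- **They obey a principle of explosion.** Given a falsehood awaiting refutation, each efficiently enumerable sequence of claims that stays compatible with it throughout each round has conditional probability bounded away from zero (Theorem 4.1).
- **The error can be made small.** For one antecedent sequence refuted after a day, any positive tolerance is attainable (Theorem 4.4).
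- **Exploration restores induction under an exact condition.** An observed action must recur along every nonvanishing weighting of days that a trader can produce (Theorem 4.5).
- **Confidence grows with rounds of feedback.** For theorems that stay jointly unsettled for a round and are settled soon after, the error in round $k$ obeys an integral test with threshold near $1/k$, however many instances a round contains (Theorem 4.7).

The lower bounds hold for every market satisfying the criterion, so no better algorithm for that criterion can avoid them.

### 1.1 Related work

Our framework is that of Garrabrant et al. (2016a). Their extended paper (2016b) lists counterpossibles as Desideratum 16 and returns to them among its open questions. Its results on conditioning treat the antecedent as an added axiom, and so do not address refutable antecedents. Its Proposition 5.5.1 excludes a computable modulus of convergence valid for all theorems at once. We give upper and lower bounds for individual sequences.

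Garrabrant (2017) discusses the difficulty that beliefs about untaken actions are never tested, and the use of exploration as a remedy. Oesterheld, Demski, and Conitzer (2023) propose a different rationality criterion, which requires hypotheses to be tested infinitely often. Our exploration condition resembles theirs, but we derive it as a necessary and sufficient condition for logical inductors. Leike (2016) characterizes sufficient exploration in reinforcement learning.

The connection between lower limits and the halting oracle goes back to Muchnik (1987). We use a theorem of Bienvenu et al. (2012) for our upper bound, and their method of approximating the oracle for our lower bound. The closest analogue of our rate bound is that Solomonoff induction gives probability of order $2^{-K(n)}$ to a first exception at time $n$ (Hutter 2007). Garrabrant, Soares, and Taylor (2016) handle unbounded delays through sparse subsequences, which resemble our rounds.

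Our main trader combines the called-off bets of de Finetti (1937) with geometric price thresholds, as in the non-dogmatism proof of Garrabrant et al. (2016b). Our upper bound on errors uses projected gradient ascent (Zinkevich 2003) with a separate step size for each scale, in the spirit of Bubeck et al. (2017).

## 2 Setup

### 2.1 Notation

A sequence is *efficiently enumerable* (e.e.) if its $n$th term can be written in time polynomial in $n$. We put $\operatorname{clip}(x):=\min(1,\max(0,x))$ and $x^+:=\max(0,x)$.

For bitstrings, $\tau\preceq\sigma$ means that $\tau$ is a prefix of $\sigma$, and $\varnothing$ is the empty string. A *semimeasure* is a function $\nu\ge0$ on bitstrings with $\nu(\varnothing)\le1$ and $\nu(\sigma)\ge\nu(\sigma0)+\nu(\sigma1)$. We fix a semimeasure $M'$ that is lower semicomputable with a halting oracle and dominates every other such semimeasure up to a constant factor.

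### 2.2 Markets and traders

We recall the definitions of Garrabrant et al. (2016a). A *world* assigns 0 or 1 to each sentence. A *deductive process* is a decreasing sequence $\boldsymbol D$ of nonempty sets of worlds, such that one can decide whether a given finite truth assignment extends to a member of $D_n$.

A sentence is *plausible on day $n$* if it is true in some member of $D_n$, and *refuted by day $n$* otherwise. We call $\boldsymbol D$ *Boolean* if its worlds respect the propositional connectives. We assume this only where stated.

A *market* $\boldsymbol P$ is a computable assignment of rational prices $P_n(\phi)\in[0,1]$. A *feature* for day $n$ is an expression in the prices up to that day, built from rationals, sums, products and $1/\max(\cdot,1)$, with shared subexpressions. Since $\min(x,1)=x/\max(x,1)$, features are closed under $\min$ and $\max$.

A *trader* is an e.e. sequence of finite orders, in which the number $t_n(\phi)$ of shares bought is a feature. Its *worth* on day $n$ in a world $W\in D_n$ is
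$$\sum_{m\le n}\sum_\phi t_m(\phi)\big(W(\phi)-P_m(\phi)\big).$$
The market is a *logical inductor* if every trader whose worth is bounded below, over all such pairs $(W,n)$, also has worth bounded above.

A *claim* is a sentence or the *denial* $\bar\theta$ of a sentence, where $W(\bar\theta):=1-W(\theta)$ and $P_n(\bar\theta):=1-P_n(\theta)$. Buying $\bar\theta$ means selling $\theta$. For sentences with $P_n(\phi)>0$, we write
$$P_n(\chi\mid\phi):=P_n(\phi\wedge\chi)/P_n(\phi).$$

### 2.3 Rounds of deduction

**Definition 2.1 (Schedule).** A *schedule* is an e.e. nondecreasing surjection $r:\mathbb N^+\to\mathbb N^+$. *Round $k$* consists of the days with $r(n)=k$, and $s_k$ is its first day. The *daily* schedule is $r(n)=n$.

**Definition 2.2 (Expiring and live sequences).** Fix a schedule and an e.e. sequence $\boldsymbol\phi$ of claims.

- It *expires* if there is a constant $d$ such that $\phi_m$ is refuted by day $n$ whenever $r(n)\ge r(m)+d$.
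- It is *live on day $n$* if some $W\in D_n$ makes $\phi_m$ true for all $s_{r(n)}\le m\le n$. It is *live* if this holds for all large $n$.

On the daily schedule, liveness just says that $\phi_n$ is plausible on day $n$.

**Lemma 2.3.** *Let $\boldsymbol\phi$ be e.e., with every term eventually refuted. There is an e.e. nondecreasing unbounded $h$, with $h(n)<n$, such that $\phi_m$ is refuted by day $n$ for all $m\le h(n)$. Moreover, $\boldsymbol\phi$ expires on some schedule.*

*Proof.* Search for refutation days of $\phi_1,\phi_2,\ldots$ in turn, trying days in increasing order. Let $h(n)$ be the number found within $n$ steps, capped at $n-1$. Put $s_1=1$, and let $s_{k+1}$ be the least $n>s_k$ with $h(n)\ge s_k$. Then $d=2$ works. □

### 2.4 Counterpossible questions

Let $\boldsymbol\phi$ be an e.e. sequence of sentences. Let $\psi_{n,i}$ be sentences computable in time polynomial in $n+i$, regarded as the bits of the answer to a question asked on day $n$. Define
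$$\alpha_n^\varnothing:=\phi_n,\qquad \alpha_n^{\sigma1}:=\alpha_n^\sigma\wedge\psi_{n,|\sigma|+1},\qquad \alpha_n^{\sigma0}:=\alpha_n^\sigma\wedge\neg\psi_{n,|\sigma|+1},$$
and write $P_n(\sigma\mid\phi_n):=P_n(\alpha_n^\sigma)/P_n(\phi_n)$.

**Definition 2.4 (Open question).** The question $\boldsymbol\psi$ is *open given $\boldsymbol\phi$* if there is an e.e. nondecreasing unbounded $\ell$ such that, for all large $n$ and all $|\sigma|\le\ell(r(n))$:

1. the sequence $\boldsymbol\alpha^\sigma$ is live on day $n$; and
2. every $W\in D_n$ satisfies $W(\alpha_n^\sigma)=W(\alpha_n^{\sigma0})+W(\alpha_n^{\sigma1})$.

The second condition is automatic for Boolean processes.

For example, let $\phi_n$ be an atom that a Boolean process first constrains on day $n+1$, by declaring it false. Let $\psi_{n,i}$ be an atom $b_i$ that is never constrained. On the daily schedule, $\boldsymbol\phi$ expires and $\boldsymbol\psi$ is open. Proposition 4.8 gives an example in arithmetic where every $\psi_{n,i}$ is refutable.

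## 3 The counterpossible prior

Except in existence statements, $\boldsymbol P$ now denotes an arbitrary logical inductor over $\boldsymbol D$. The hypotheses within a statement refer to one common schedule. Constants may depend on the market, the schedule and the sequences involved.

**Theorem 3.1 (Counterpossible prior).** *Suppose that $\boldsymbol\phi$ expires and $\boldsymbol\psi$ is open given $\boldsymbol\phi$. Then $P_n(\phi_n)>0$ for all large $n$, and there are constants $c,C>0$ such that, for every bitstring $\sigma$,*
$$c\,M'(\sigma)\ \le\ \liminf_{n\to\infty}P_n(\sigma\mid\phi_n)\ \le\ C\,M'(\sigma)$$
*and*
$$\limsup_{n\to\infty}P_n(\sigma\mid\phi_n)\ \ge\ c.$$

*Proof.* See Section 6.2. □

The content of the question affects these bounds only through the constants. The same is true of whatever the inductor has learned about the answer.

If $P_n(\sigma\mid\phi_n)$ converges, then $M'(\sigma)\ge c/C$. So at most $C/c$ strings of each length have convergent conditional probabilities. This holds even when the same question is asked every day, as with the atoms $b_i$.

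## 4 Limits of logical inductors

The lower bounds share one mechanism:

> Sell a share of a claim that will soon be refuted, and spend the proceeds on a much cheaper claim that is still plausible. The debt will disappear, so the trade can be repeated in every round at bounded risk. Meanwhile, the purchase is worth a great deal in some plausible world. An inductor can prevent unbounded gains of this kind only by keeping the two prices comparable.

### 4.1 Explosion

**Theorem 4.1 (Explosion).** *Let $\boldsymbol\phi$ expire, let $\boldsymbol\beta$ be an e.e. sequence of claims, and let $w$ be a summable e.e. sequence of positive rationals. There is $c>0$ such that*
$$P_n(\beta_n)\ge c\big(P_n(\phi_n)+w(r(n))\big)$$
*on all sufficiently late days on which $\boldsymbol\beta$ is live. In particular, if $\boldsymbol\chi$ is e.e. and both $\boldsymbol\phi$ and $(\phi_n\wedge\chi_n)_n$ are live, then $\liminf_n P_n(\chi_n\mid\phi_n)>0$.*

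*Proof.* See Section 6.1. □

The $\chi_n$ may be contradictions whose unconditional prices tend to zero, and they need have no connection with $\phi_n$. There is also a version that mentions no schedule.

**Corollary 4.2.** *Let $\boldsymbol\phi,\boldsymbol\chi$ be e.e., with every $\phi_n$ eventually refuted. Suppose that $\phi_n$ and $\phi_n\wedge\chi_n$ are plausible on day $n$ for all large $n$. Then, for some $c>0$, infinitely many days have $P_n(\phi_n)>0$ and $P_n(\chi_n\mid\phi_n)\ge c$.*

*Proof.* Use the schedule of Lemma 2.3. On the first day of a round, liveness is the same as plausibility. □

Once the antecedent is strengthened, the error can be nearly total.

**Corollary 4.3 (Confident error).** *In Theorem 3.1, suppose that every $\psi_{n,i}$ is eventually refuted. For each $\varepsilon\in(0,1)$ there is a fixed $j$ such that*
$$P_n(\psi_{n,j+1})\to0\qquad\text{but}\qquad\limsup_nP_n\big(\psi_{n,j+1}\mid\alpha_n^{1^j}\big)\ge1-\varepsilon.$$

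*Proof.* The first assertion is provability induction, and also follows from Lemma 2.3 and Theorem 4.7(1).

Since $\inf_JM'(1^J)>0$, we can choose $J$ with $(1-\varepsilon)^J<\liminf_nP_n(1^J\mid\phi_n)$. Now $P_n(1^J\mid\phi_n)$ is the product of the displayed conditional probabilities over $j<J$. So on every late day some factor exceeds $1-\varepsilon$, and one $j$ does so infinitely often. □

For a single antecedent sequence, on the other hand, nothing stronger than a positive error can be forced.

**Theorem 4.4 (Prescribed counterpossibles).** *Let $\boldsymbol D$ be Boolean, and let $\boldsymbol\phi$ be e.e. with $\phi_n$ refuted by day $n+1$. Let $Q_n$ be a probability distribution on $\{W\in D_n:W(\phi_n)=1\}$, with rational finite marginals computable uniformly in $n$. For every rational $\eta\in(0,1)$, there is a logical inductor such that, for all $n$ and all sentences $\psi$,*
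$$P_n(\phi_n)>0\qquad\text{and}\qquad|P_n(\psi\mid\phi_n)-Q_n(\psi)|\le\eta.$$

*Proof.* See Section 5. □

One cannot in general replace $\eta$ by a sequence tending to zero. Theorem 4.1 forbids this whenever some e.e. $\boldsymbol\chi$ has $Q_n(\chi_n)=0$ while $\phi_n\wedge\chi_n$ is plausible on day $n$, for all large $n$.

### 4.2 Exploration

Now let $\phi_n$ describe an action that is sometimes taken. Call an e.e. sequence $\boldsymbol\phi$ *observed* if all worlds in $D_{n+1}$ give $\phi_n$ the same value $y_n$, and $|P_{n+1}(\phi_n)-y_n|\le1/3$ for all large $n$. A *weighting* is an e.e. sequence of features $f_n$ whose values on $\boldsymbol P$ lie in $[0,1]$.

**Theorem 4.5 (Exploration).** *Let $\boldsymbol D$ be Boolean and $\boldsymbol\phi$ observed. Let $\boldsymbol\zeta$ be an e.e. sequence such that $\zeta_n$ is refuted by day $n+1$, while $\phi_n\wedge\zeta_n$ is plausible on day $n$ for all large $n$. The following are equivalent.*

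1. *$P_n(\chi_n\mid\phi_n)\to0$ for every e.e. sequence $\boldsymbol\chi$ of eventually refuted sentences.*
2. *$P_n(\zeta_n)/P_n(\phi_n)\to0$.*
3. *Every weighting with $\sum_nf_ny_n<\infty$ satisfies $f_n\to0$.*

*Proof.* See Section 6.3. □

Condition 1 is provability induction conditional on the action, with no restriction on how late the refutations arrive. Condition 2 shows that one test sequence decides whether it holds. Condition 3 implies that the action is taken infinitely often on every infinite, efficiently decidable set of days.

**Proposition 4.6 (Vanishing exploration).** *The hypotheses and conditions of Theorem 4.5 can hold with $P_n(\phi_n)\to0$. Whenever they hold, $g(n)P_n(\phi_n)$ is unbounded for every computable nondecreasing unbounded $g:\mathbb N^+\to\mathbb N^+$.*

*Proof.* See Section 6.3. □

### 4.3 The speed of provability induction

In the next theorem, the main case is that $\chi_n$ denies a theorem $\theta_n$. Then $P_n(\chi_n)$ is the error $1-P_n(\theta_n)$.

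**Theorem 4.7 (Rate of induction).** *Let $\boldsymbol\chi$ expire. Let $e_k^-$ and $e_k^+$ be the minimum and maximum of $P_n(\chi_n)$ over round $k$. Let $w$ be an e.e. sequence of positive rationals.*

1. *We have $\#\{k:e_k^+\ge\varepsilon\}=o(1/\varepsilon)$ as $\varepsilon\to0$. If $\sum_kw(k)=\infty$, then $\liminf_ke_k^+/w(k)=0$.*
2. *If $\boldsymbol\chi$ is live and $\sum_kw(k)<\infty$, then $\liminf_ke_k^-/w(k)>0$.*
3. *If $\boldsymbol\chi$ is live, then for every computable nondecreasing unbounded $g:\mathbb N^+\to\mathbb N^+$, both of the following are unbounded:*
$$g(j)\,2^{-j}\,\#\{k:e_k^-\ge2^{-j}\}\qquad\text{and}\qquad g(n)P_n(\chi_n).$$

*Proof.* See Section 6.4. □

For live sequences, then, the bound $o(1/\varepsilon)$ admits no computable improvement for any inductor.

Garrabrant et al. give as their example the process $\mathbf{Con}^{\mathsf{PA}}$. Its $n$th state consists of the worlds whose true sentences and negated false sentences, added to $\mathsf{PA}$, yield no contradiction in at most $n$ characters. Write $\exp_j$ for $j$-fold base-2 exponentiation.

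**Proposition 4.8 (Arithmetic examples).** *Take $\boldsymbol D=\mathbf{Con}^{\mathsf{PA}}$ and the schedule $s_1=1$, $s_{k+1}=2^{s_k}$.*

1. *Let $\theta_n$ say that $\mathsf{PA}$ has no contradiction of at most $\exp_4(n)$ characters. The denials $\bar\theta_n$ are live and expire. Hence, for every $\delta>0$, there is $c>0$ such that for all large $n$,*
$$1-P_n(\theta_n)\ge c\,(\log^*n)^{-1-\delta}.$$
2. *There are refutable sentences $\phi_n$ and $\psi_{n,i}$ such that $\boldsymbol\phi$ expires and $\boldsymbol\psi$ is open given $\boldsymbol\phi$.*

*Proof.* See Section 6.5. □

## 5 Construction

We prove Theorem 4.4.

### 5.1 Proof sketch

Following Garrabrant et al., we combine budgeted copies of all traders into one firm and find prices by a fixed-point argument. We search only among prices whose conditional on $\phi_n$ puts weight $1-\eta$ on $Q_n$. This lets the firm gain in worlds satisfying $\phi_n$. Its budget limits that gain to $O(1/\eta)$, and those worlds are discarded the next day, so the gains cannot accumulate.

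### 5.2 The firm

List the traders as $\boldsymbol t^1,\boldsymbol t^2,\ldots$, with each appearing infinitely often. Trader $i$ enters on day $i$. Its budget $B_i$ is $i$ plus the total number of shares that $\boldsymbol t^i$ buys or sells before that day.

Let $\pi_n^i(W)$ be the profit in $W$ from its day-$n$ order. Put $V_{i-1}^i:=0$ and, for $n\ge i$,
$$V_n^i:=V_{n-1}^i+\gamma_n^i\pi_n^i,\qquad \frac1{\gamma_n^i}:=\max\left(1,\ \max_{W\in D_n}\frac{-\pi_n^i(W)}{B_i-2^{-n}+V_{n-1}^i(W)}\right).$$
By induction, the denominator is at least $2^{-n}$ and $V_n^i\ge-B_i+2^{-n}$ on $D_n$. The inner maximum involves only finitely many truth assignments. So $\gamma_n^i$ is computable, and continuous in the day-$n$ prices.

The firm's worth is $V_n:=\sum_{i\le n}2^{-i}V_n^i/B_i$. It is at least $-1$ on $D_n$.

It suffices to bound $V_n$ above on $D_n$, uniformly in $n$. Indeed, suppose that a trader's worth is at least $-b$, and choose an index $i\ge b+1$ for it. Its profit from day $i$ onward is at least $-b-(B_i-i)\ge-B_i+1$. By induction, $\gamma_n^i=1$ for all $n\ge i$. Its worth therefore differs from $V_n^i$ by at most $B_i$, and $V_n^i\le2^iB_i(V_n+1)$.

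### 5.3 The algorithm

On day $n$, take a finite set containing $\phi_n$ and every sentence mentioned so far by the first $n$ traders. List its plausible truth assignments. Extend each one computably, a sentence at a time, keeping every finite restriction plausible on day $n$. Call the resulting worlds $W_1,\ldots,W_L$, and define price tables
$$Z_l:=\begin{cases}W_l&\text{if }W_l(\phi_n)=0,\\(1-\eta)Q_n+\eta W_l&\text{if }W_l(\phi_n)=1.\end{cases}$$

For a probability vector $p$, let $F^p(Z)$ be the firm's day-$n$ profit when prices are $\sum_lp_lZ_l$ and shares pay according to $Z$. This is continuous in $p$ and affine in $Z$, and $\sum_lp_lF^p(Z_l)=0$. As in Nash (1951), apply Brouwer's theorem to the map
$$p_l\mapsto\frac{p_l+F^p(Z_l)^+}{1+\sum_mF^p(Z_m)^+}.$$
At a fixed point every $F^p(Z_l)\le0$. Otherwise, every $l$ in the support of $p$ would have $F^p(Z_l)>0$, contradicting the zero average.

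By continuity, a search finds a strictly positive rational $p$ with
$$F^p(Z_l)<2^{-n}\quad\text{for all }l.\tag{1}$$
Set $P_n:=\sum_lp_lZ_l$. Then $P_n(\phi_n)>0$. Also, $P_n(\psi\mid\phi_n)$ is an average of the numbers $(1-\eta)Q_n(\psi)+\eta W_l(\psi)$, so it is within $\eta$ of $Q_n(\psi)$.

### 5.4 Verification of the criterion

Let $W\in D_n$. For each $m<n$ we have $W\in D_m$ and $W(\phi_m)=0$, so (1) gives $V_{n-1}(W)<1$. Since $V_n(W)\ge-1$, it follows that $F^p(W)\ge-2$. Averaging gives $F^p(Q_n)\ge-2$.

If $W(\phi_n)=0$, then $F^p(W)<2^{-n}$. If $W(\phi_n)=1$, then (1) gives $\eta F^p(W)<2^{-n}+2(1-\eta)$. In both cases $V_n(W)<1+3/\eta$. □

**Remark 5.1.** Omitting $\boldsymbol\phi$ and taking $Z_l=W_l$ throughout also gives a logical inductor. Its day-$n$ prices are computed from $D_1,\ldots,D_n$ alone, and they equal the truth value of every sentence settled in $D_n$.

## 6 Proofs

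### 6.1 A lower bound on prices

**Lemma 6.1.** *Let $\boldsymbol\phi$ expire, and let $w$ be a summable e.e. sequence of positive rationals. Let $(\nu_k)$ be an e.e. sequence of rational semimeasures with finite, explicitly listed supports $S_k$. Let $\beta_n^\sigma$ be claims computable in time polynomial in $n+|\sigma|$.*

*Call a day $n$ in round $k$ good if, for each $\rho\in S_k$, some $W\in D_n$ makes $\beta_m^\tau$ true for all $\tau\preceq\rho$ and all $s_k\le m\le n$. Then there is $c>0$ such that, for all large good $n$ and all $\sigma$,*
$$P_n(\beta_n^\sigma)\ge c\,\nu_k(\sigma)\big(P_n(\phi_n)+w(k)\big),\qquad k=r(n).$$

*Proof.* **The trader.** The trader has departments $j=1,2,\ldots$, with department $j$ operating from day $j$ onward. Each department keeps its own load $L(\sigma)\ge0$ for $\sigma\in S_k$, reset to zero at the start of each round. Put $\bar L(\rho):=\sum_{\tau\preceq\rho}L(\tau)$.

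On day $n$ of round $k$, department $j$ visits the strings $\sigma\in S_k$ in a fixed order. At $\sigma$, it sets $u:=4^{-j}\nu_k(\sigma)$ and computes
$$x:=\operatorname{clip}\left(\frac{u\big(P_n(\phi_n)+2w(k)\big)-P_n(\beta_n^\sigma)}{u\,w(k)}\right)\cdot\Big(1-\max_{\rho\in S_k,\ \rho\succeq\sigma}\bar L(\rho)\Big).$$
It adds $x$ to $L(\sigma)$, buys $2^jx$ shares of $\beta_n^\sigma$, and sells $2^{-j}\nu_k(\sigma)x$ shares of $\phi_n$.

The denominator is a positive rational constant. Replaying the round for all $j\le n$ takes polynomially many feature operations, so this defines a trader.

**Bounded risk.** The update preserves $\bar L\le1$. Put $\Delta(\rho):=\nu_k(\rho)-\nu_k(\rho0)-\nu_k(\rho1)\ge0$. Finite support gives $\nu_k(\sigma)=\sum_{\rho\succeq\sigma}\Delta(\rho)$, and hence
$$\sum_\sigma\nu_k(\sigma)L(\sigma)=\sum_\rho\Delta(\rho)\bar L(\rho)\le1.\tag{2}$$

When $x>0$, the purchase costs at most $2^{-j}\nu_k(\sigma)x\,(P_n(\phi_n)+2w(k))$. The sale covers the term involving $P_n(\phi_n)$. By (2), the net outlay of all departments in round $k$ is at most $2w(k)$.

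Also by (2), the departments together sell at most one share per round. Only shares sold in the last $d$ rounds can be payable in a plausible world. With $A:=d+2\sum_kw(k)$, the trader's worth is therefore at least $-A$ plus the payout on its purchases. The criterion gives an upper bound $B$ on that worth.

**Exploitation.** Choose $j$ with $2^j>A+B$. Suppose that on a good day $n\ge j$, some $\sigma\in S_k$ has
$$P_n(\beta_n^\sigma)\le4^{-j}\nu_k(\sigma)\big(P_n(\phi_n)+w(k)\big).$$
Then the clipped factor equals 1. After that step, department $j$ has $\bar L(\rho)=1$ for some $\rho\succeq\sigma$ in $S_k$. In the world that goodness supplies for $\rho$, its purchases pay at least $2^j$. The trader's worth exceeds $B$, a contradiction.

So $c=4^{-j}$ works on $S_k$. Outside $S_k$ the inequality is trivial. □

*Proof of Theorem 4.1.* Take $\nu_k(\varnothing)=1$, with $\nu_k=0$ elsewhere, and $\beta_n^\sigma=\beta_n$. For the last assertion, use $\beta_n=\phi_n$ to get a positive denominator, and then use $\beta_n=\phi_n\wedge\chi_n$. □

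### 6.2 The counterpossible prior

*Proof of Theorem 3.1.* Since $\boldsymbol\phi$ is live and $r(n)\le n$, Theorem 4.1 gives $c_0>0$ with
$$P_n(\phi_n)\ge c_0/n^2\quad\text{for all large }n.\tag{3}$$

We apply Lemma 6.1 with $\beta_n^\sigma=\alpha_n^\sigma$, using semimeasures $\nu_k$ supported on strings of length at most $\ell(k)$. All late days are good. Condition 1 of openness supplies a world satisfying the $\alpha_m^\rho$, and condition 2 makes it satisfy $\alpha_m^\tau$ for every $\tau\preceq\rho$. For each such sequence $(\nu_k)$, there is therefore $c>0$ with
$$P_n(\sigma\mid\phi_n)\ge c\,\nu_{r(n)}(\sigma)\quad\text{for all large }n\text{ and all }\sigma.\tag{4}$$

**Bounding the lower limit from below.** Fix a machine which, given the halting oracle, lists a nondecreasing sequence of finitely supported rational semimeasures with supremum $M'$.

Run it for $k$ steps, answering each oracle query by a $k$-step simulation. Take the longest initial part of its output that is a nondecreasing list of such semimeasures. Let $\nu_k$ be the last member of this list, or zero if the list is empty, with its values on strings longer than $\ell(k)$ set to zero. This sequence is e.e.

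Any fixed initial part of the true computation makes finitely many queries, so it is reproduced correctly for all large $k$. Hence $\liminf_k\nu_k(\sigma)\ge M'(\sigma)$, and (4) gives the bound.

**Bounding the upper limit.** Take an e.e. list $\sigma_1,\sigma_2,\ldots$ in which every string occurs infinitely often. Let $\nu_k$ equal 1 on the prefixes of $\sigma_k$ of length at most $\ell(k)$, and 0 elsewhere. Each $\sigma$ has $\nu_k(\sigma)=1$ infinitely often. Apply (4), and take the smaller of the two constants obtained so far.

**Bounding the lower limit from above.** Fix $\sigma$, and put
$$z_n:=P_n(\alpha_n^\sigma)-P_n(\alpha_n^{\sigma0})-P_n(\alpha_n^{\sigma1}).$$
From some day onward, the portfolio $\alpha_n^\sigma-\alpha_n^{\sigma0}-\alpha_n^{\sigma1}$ pays zero throughout $D_n$. A trader that starts then and sells $4^nz_n$ units on day $n$ has worth $\sum_m4^mz_m^2\ge0$. This sum must be bounded, so $z_n=O(2^{-n})$. By (3), $z_n/P_n(\phi_n)\to0$.

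Define uniformly computable measures by $\mu_n(\varnothing):=1$ and
$$\mu_n(\sigma b):=\mu_n(\sigma)\,\frac{P_n(\alpha_n^{\sigma b})}{P_n(\alpha_n^{\sigma0})+P_n(\alpha_n^{\sigma1})},$$
reading $0/0$ as $1/2$. For $b\in\{0,1\}$ and large $n$,
$$|\mu_n(\sigma b)-P_n(\sigma b\mid\phi_n)|\le|\mu_n(\sigma)-P_n(\sigma\mid\phi_n)|+|z_n|/P_n(\phi_n).$$
Induction on $|\sigma|$ gives $\mu_n(\sigma)-P_n(\sigma\mid\phi_n)\to0$.

Let $M(\cdot\mid n)$ be the universal semimeasure with auxiliary input $n$. Theorem 5 of Bienvenu et al. (2012), in exponentiated form, states that $\liminf_nM(\sigma\mid n)$ equals $M'(\sigma)$ up to constant factors independent of $\sigma$. Universality gives $\mu_n(\sigma)\le C_0M(\sigma\mid n)$ for all $n$ and $\sigma$. The bound follows. □

### 6.3 Exploration

*Proof of Theorem 4.5.* Write $a_n:=P_n(\phi_n)$ and $u_n:=P_n(\zeta_n)$. Apply Theorem 4.1 on the daily schedule, with $\boldsymbol\zeta$ as the expiring sequence. For some $c>0$ and all large $n$,
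$$a_n\ge c/n^2,\qquad u_n\ge c/n^2,\qquad P_n(\phi_n\wedge\zeta_n)\ge c\,u_n.\tag{5}$$

**1 implies 2.** By (5), $u_n/a_n\le P_n(\zeta_n\mid\phi_n)/c\to0$.

**2 implies 3.** Suppose that $\sum f_ny_n<\infty$. On day $n$, sell $f_n$ shares of $\phi_n$ and buy $f_na_n/\max(u_n,2^{-n})$ shares of $\zeta_n$. The sale pays for the purchase, and the total liability never exceeds $1+\sum f_ny_n$. So the worth is bounded below, and hence above.

Since $\zeta_n$ is plausible on day $n$ for large $n$, the number of shares bought per day is bounded. With (5), this gives $f_n=O(u_n/a_n)\to0$.

**3 implies 1.** Fix $\boldsymbol\chi$ and a rational $\delta>0$. Put $b_n:=P_n(\phi_n\wedge\chi_n)$, and take $h$ from Lemma 2.3 applied to $\boldsymbol\chi$. For large $m$, the value $y_m$ is available on later days as the feature $\operatorname{clip}(3P_{m+1}(\phi_m)-1)$. Set $f_n=0$ until this representation is valid, and afterwards set
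$$q_n:=\operatorname{clip}\big(2^n(b_n-\delta a_n)\big),\qquad O_n:=\sum_{h(n)<m<n}f_my_m,\qquad f_n:=q_n(1-O_n).$$
Inductively, $f_n\ge0$ and $O_{n+1}\le O_n+f_n\le1$. Thus $(f_n)$ is a weighting.

On day $n$, sell $f_n$ shares of $\phi_n\wedge\chi_n$ and buy $\delta f_n$ shares of $\phi_n$. The cash flow is nonnegative. In any $W\in D_n$, the liability is at most $O_n+f_n\le1$, and the purchases pay at least $\delta\sum_{m<n}f_my_m$.

The criterion gives $\sum f_my_m<\infty$, so $O_n\to0$. Condition 3 gives $f_n\to0$, and hence $q_n\to0$. Eventually $b_n<\delta a_n+2^{-n}$. By (5), $\limsup b_n/a_n\le\delta$, and $\delta$ was arbitrary. □

*Proof of Proposition 4.6.* The second assertion follows from condition 2 and Theorem 4.7(3), applied to $\boldsymbol\zeta$.

For the first, take distinct atoms $\phi_n,\zeta_n$, and let $D_1$ contain all Boolean worlds. Compute $P_n$ as in Remark 5.1. Obtain $D_{n+1}$ by declaring $\zeta_n$ false, and declaring $\phi_n$ true if $a_n^2<u_n$ and false otherwise. This joint recursion is computable and satisfies the hypotheses of Theorem 4.5. Theorem 4.7(1) gives $u_n\to0$.

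Fix a rational $\delta>0$. Starting after the last day with $u_n\ge\delta^2$, sell $\operatorname{clip}(a_n/\delta-1)$ shares of $\phi_n$ daily. Every share sold earns at least $\delta$ and is refuted the next day. The total sold must be finite, so eventually $a_n<2\delta$. Thus $a_n\to0$.

Starting after the last day with $a_n\ge1/2$, buy $\operatorname{clip}(2^n(u_n-a_n^2))$ shares daily. Every share bought is confirmed the next day, so this total is also finite. Eventually $a_n^2\ge u_n-2^{-n}\ge u_n/2$, using (5). Hence $u_n/a_n\le\sqrt{2u_n}\to0$, which is condition 2. □

### 6.4 The rate of induction

*Proof of Theorem 4.7.* **Part 1.** For rational $v>0$, an *offer at $v$* in round $k$ sells on day $n$ the increase in
$$\max_{s_k\le m\le n}\operatorname{clip}\big(P_m(\chi_m)/v-1\big),$$
in shares of $\chi_n$, with the maximum starting from zero. It sells at most one share in total, at prices at least $v$. It sells a whole share if $e_k^+\ge2v$. A trader whose offers have bounded total size per round has bounded liability, so its total revenue is finite.

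Fix a rational $\delta>0$, and make one offer at $\delta w(k)$ in each round. The sum of $w(k)$ over rounds with $e_k^+\ge2\delta w(k)$ is then finite. This proves the assertion about divergent $w$.

For the counting bound, we divide the offers among prices $4^{-j}$. Call $j\ge1$ *active* in round $k$ if $2^j\le k$. Let $q_{k,j}$ be the amount sold by an offer at $4^{-j}$ in round $k$ if $j$ is active, and 0 otherwise. Define $x_{1,j}:=0$ and
$$x_{k+1,j}:=\big(x_{k,j}+2^{-j}q_{k,j}-2^j\lambda_k\big)^+,\tag{6}$$
where $\lambda_k\ge0$ is least such that $\sum_jx_{k+1,j}\le1$. Explicitly, $\lambda_k$ is the maximum of 0 and the numbers
$$\frac{\sum_{j\in S}(x_{k,j}+2^{-j}q_{k,j})-1}{\sum_{j\in S}2^j},$$
over nonempty sets $S$ of active indices. There are fewer than $k$ such sets. So the $x_{k,j}$ are polynomial-size features of earlier rounds.

In round $k$, make $x_{k,j}+2^{-j}$ offers at $4^{-j}$ for each active $j$. Their total size is at most 2, so
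$$R:=\sum_{k,j}(x_{k,j}+2^{-j})\,4^{-j}q_{k,j}<\infty.$$

If $x_{k+1,j}>0$, then (6) gives $\lambda_k=4^{-j}q_{k,j}-2^{-j}(x_{k+1,j}-x_{k,j})$. Multiply by $x_{k+1,j}$ and sum over $j$. Since $\lambda_k>0$ implies $\sum_jx_{k+1,j}=1$, we obtain
$$\lambda_k\le\sum_jx_{k+1,j}4^{-j}q_{k,j}-\frac12\sum_j2^{-j}\big(x_{k+1,j}^2-x_{k,j}^2\big).$$
Using $x_{k+1,j}\le x_{k,j}+2^{-j}$ and telescoping gives $\sum_k\lambda_k\le R$.

In all cases, (6) gives $4^{-j}q_{k,j}\le\lambda_k+2^{-j}(x_{k+1,j}-x_{k,j})$. Summing over $k\ge K$ yields
$$4^{-j}\,\#\{k:e_k^+\ge2\cdot4^{-j}\}\le4^{-j}(K+2^j)+\sum_{k\ge K}\lambda_k+2^{-j}.$$
Let $j\to\infty$ and then $K\to\infty$. The left side tends to zero. Monotonicity in $\varepsilon$ gives the bound $o(1/\varepsilon)$.

**Part 2.** Apply Theorem 4.1 with $\boldsymbol\phi=\boldsymbol\beta=\boldsymbol\chi$.

**Part 3.** Choose $j_1<j_2<\cdots$ with $j_i>2i$ and $g(j_i)\ge8^i$, and put $K_i:=2^{j_i-2i}$. By enlarging each $j_i$ as it is found, make the blocks $(K_i,2K_i]$ disjoint and make $j_1,\ldots,j_i$ computable in time polynomial in $K_i$.

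Let $w=2^{i-j_i}$ on block $i$, and $w(k)=k^{-2}$ elsewhere. This sequence is e.e. and summable. By Part 2, $e_k^-\ge2^{-j_i}$ throughout block $i$ for large $i$. So the first quantity in the statement is at least $2^i$ at $j=j_i$.

Similarly, choose an efficiently recognizable increasing sequence $k_i$ with $g(k_i)\ge4^i$. Put $w(k_i)=2^{-i}$, and $w(k)=k^{-2}$ elsewhere. For large $i$, every day $n$ in round $k_i$ has $n\ge k_i$ and $g(n)P_n(\chi_n)\ge c\,2^i$. □

### 6.5 Arithmetic examples

We use the following theorem of Friedman and Pudlák (see Pudlák 1986). There is $\varepsilon>0$ such that, for all large $N$ written in binary, every $\mathsf{PA}$-proof that $\mathsf{PA}$ has no contradiction of at most $N$ characters has at least $N^\varepsilon$ characters.

*Proof of Proposition 4.8.* Suppose that a finite truth assignment is implausible on a day $n$ in round $k$. Only the $2^{O(n)}$ sentences of length at most $n$ affect membership in $D_n$. Every assignment to them that is compatible with the given one has a refutation of length at most $n$. Combining these by cases refutes the given assignment in $\mathsf{PA}$ with length
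$$\exp_2(O(n))\le\exp_3(s_k+O(1))=\exp_4(s_k)^{o(1)}.\tag{7}$$

**Part 1.** For $m\ge s_k$, the implication $\neg\theta_{s_k}\to\neg\theta_m$ has a proof of length polynomial in $m$. A failure of liveness in round $k$ would therefore give a proof of $\theta_{s_k}$ within the bound (7). Replacing the description of $\exp_4(s_k)$ by its binary numeral adds only $\exp_3(s_k)^{O(1)}$ characters. For large $k$, this contradicts the cited theorem.

Checking every candidate contradiction proves $\theta_m$ in at most $\exp_6(m)$ characters, for large $m$. So the denials expire. Finally, $r(n)=\log^*n+O(1)$. Apply Theorem 4.7(2) with $w(k)=1/(k\lceil\log_2(k+1)\rceil^2)$.

**Part 2.** We use a bounded form of the flexible formulas of Kripke (1962). By the recursion theorem, define $\texttt{prg}(k)$ to search all $\mathsf{PA}$-proofs of length at most $\exp_4(s_k)$ for a conclusion "$\texttt{prg}(k)\ne v$", where $v$ is a string of $k+1$ bits. It outputs the first such $v$, or all zeros if there is none.

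A successful search would make $\mathsf{PA}$ inconsistent. So the output is all zeros, and no value $v$ is excluded by a proof of that length.

For $n$ in round $k$, let $\phi_n$ say that bit 0 of $\texttt{prg}(k)$ is 1. Let $\psi_{n,i}$ say that bit $i$ exists and is 1. These sentences are refutable. Evaluating the program refutes $\phi_n$ within boundedly many rounds, so $\boldsymbol\phi$ expires.

Take $\ell(k)=k$ and $|\sigma|\le k$. The sentence $\alpha_n^\sigma$ is constant within round $k$. If it became implausible during that round, (7) would yield a proof of "$\texttt{prg}(k)\ne1\sigma0\cdots0$" shorter than $\exp_4(s_k)$, for large $k$. This is impossible, which proves condition 1 of openness.

A violation of condition 2 has a propositional refutation of length polynomial in $k$. That length is below $n$ for large $n$, so condition 2 holds as well. □

## 7 Discussion

Logical induction outpaces deduction on efficiently enumerable theorems. We have found two limits on this ability that apply to every inductor. Conditional on a falsehood awaiting refutation, the inductor cannot learn to dismiss any efficiently enumerable pattern that remains live alongside it. Unconditionally, its doubt about a live, expiring sequence is governed by the number of rounds of feedback.

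Our results concern conditional prices before the antecedent is refuted. They do not exclude other ways of extracting counterpossibles from an inductor. The constants also matter: Theorem 4.4 shows that a designer can make the error very small for one chosen antecedent sequence with a one-day delay.

The proofs identify the responsible clause in the criterion, namely that day-$n$ gains are assessed in $D_n$. In Section 5, the firm's day-$n$ worth is below 1 on $D_{n+1}$, whatever tolerances are used. If losses were still assessed in $D_n$ but gains only in $D_{n+1}$, that construction would allow the tolerance to tend to zero. Whether some such change gives useful counterpossibles for a broad class of antecedents at once remains open.
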